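\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}

\def\ba{\mathbf{a}} \def\bb{\mathbf{b}} \def\bc{\mathbf{c}} \def\be{\mathbf{e}}
\def\bg{\mathbf{g}} \def\bu{\mathbf{u}} \def\bv{\mathbf{v}} \def\bx{\mathbf{x}} \def\bz{\mathbf{z}}
\def\bA{\mathbf{A}} \def\bB{\mathbf{B}} \def\bD{\mathbf{D}} \def\bI{\mathbf{I}}
\def\bN{\mathbf{N}} \def\bX{\mathbf{X}} \def\bxi{\boldsymbol{\xi}}
\def\cX{\mathcal{X}} \def\cN{\mathcal{N}} \def\eps{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\rm op}}

\begin{document}

\noindent{\sc\LARGE Detecting a Vector from Adaptive Linear\\[4pt] Measurements: the Risk to Second Order}

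\bigskip\noindent
An unknown vector $\bx\in\R^n$ is observed through $m$ adaptively chosen linear measurements of norm at most 1 in standard Gaussian noise, and one must decide whether $\bx=0$. For alternatives with $S$ non-zero entries equal to $\pm\mu$, Arias-Castro showed that the minimax risk goes from 1 to 0 as $\theta=\sqrt{m/n}\,\|\bx\|$ goes from 0 to $\infty$. Later work gives its logarithm up to a constant factor. We show that the minimax risk is $\exp\{-\theta^2/2+(2+o(1))\,\theta\log\theta\}$ as $\theta\to\infty$, provided that $\theta^4\le\min(m,S)$ and $S\le n/3$. This requires both a new sequential procedure and a new information bound. When the non-zero entries are all positive, the leading term of the exponent is $\max(S,4)\,\theta^2/8$. For $S\ge5$, the non-adaptive sum test is then minimax within a factor that depends only on $S$ and tends to 1.
\begin{center}
Claude\\
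Autonomous unpublished manuscript
\end{center}

\section{Introduction}

We study the detection problem of Arias-Castro~\cite{AC}. A vector $\bx\in\R^n$ is accessible through
\begin{equation}\label{model}
y_i=\ip{\ba_i}{\bx}+z_i,\qquad i=1,\dots,m,
\end{equation}
where the $z_i$ are independent $\cN(0,1)$ variables and $\|\ba_i\|\le1$. Each $\ba_i$ may depend on earlier observations and on external randomness. The null hypothesis is $\bx=0$. Two alternatives are considered in~\cite{AC}: the set $\cX(\mu,S)$ of vectors with exactly $S$ non-zero entries, all equal to $\mu>0$, and the set $\cX^\pm(\mu,S)$ in which these entries are $\pm\mu$. For both we write
\[
\theta=\sqrt{m/n}\,\|\bx\|=\mu\sqrt{Sm/n}.
\]

Theorems 1 and 2 of~\cite{AC} bound the risk of any procedure from below by $1-c\sqrt S\theta$ and $1-c\theta$ respectively.\footnote{The arXiv version has $c=1/\sqrt8$. With total variation normalized consistently, the argument there gives $c=1/2$.} That paper also gives non-adaptive procedures whose risk vanishes when $\sqrt S\theta\to\infty$, respectively $\theta\to\infty$. The lower bounds are vacuous in the range where detection is reliable, so they do not say how strong a signal must be to reach a prescribed small risk. Our main result answers this question for $\cX^\pm(\mu,S)$:
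\begin{equation}\label{main}
\log(\text{minimax risk})=-\frac{\theta^2}{2}+(2+o(1))\,\theta\log\theta
\end{equation}
as $\theta\to\infty$ with $\theta^4\le\min(m,S)$ and $S\le n/3$. We also obtain the leading term for every $S$, for both alternatives.

\subsection{Related work}

Castro~\cite{Castro} proved the lower bound $\frac12e^{-\theta^2/2}$ for measurements restricted to single coordinates. The same reasoning, combined with the divergence computation in~\cite{AC}, gives this bound for $\cX^\pm(\mu,S)$ in model \eqref{model}. In the other direction, Maiti, Xu and Jamieson~\cite{MXJ} estimate $\|\bx\|$ within $\eps$, with probability $1-\delta$, from $O(n\log(1/\delta)/\eps^2)$ adaptive measurements. This gives a test with risk $e^{-c\theta^2}$ for an unspecified $c>0$. Meisami~\cite{Mei} compares deterministic, randomized and adaptive designs for that problem, up to constant factors. One of the estimators there measures along a direction computed from a first batch of data, as we also do. To our knowledge these are the best available bounds. By \eqref{main}, the exponent $\theta^2/2$ is attainable, but the divergence bound is too small by a factor $\theta^{(2+o(1))\theta}$.

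Kartik, Nayyar and Mitra~\cite{KNM} obtain second-order bounds for an active testing problem with a fixed number of components, probed one at a time. At a fixed level, their correction is of the order of the square root of the leading term. Mukherjee and Sen~\cite{MS} study error exponents for sparse testing under non-adaptive designs.

We borrow several classical ideas. The lower bounds compare both hypotheses with an intermediate distribution, as in~\cite{SGB}. In Section~\ref{sec:general} that distribution is built from a damped version of the Kalman--Bucy filter~\cite{KB}. The alternation of search and confirmation in our procedure is familiar from coding with feedback~\cite{YI}.

\subsection{Notation and terminology}

A procedure $T$ consists of a rule for choosing the $\ba_i$ and a decision in $\{0,1\}$. Let $\P_\bx$ be the law of the data, external randomness included. The risk against a set $\cX$ is
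\[
\gamma(T)=\P_0(T=1)+\sup_{\bx\in\cX}\P_\bx(T=0),
\]
and the minimax risk is $\gamma^*(\cX)=\inf_T\gamma(T)$. For a prior $\pi$, let $\P_\pi=\E_\pi\P_\bx$ and $\gamma_\pi(T)=\P_0(T=1)+\P_\pi(T=0)$. Then $\gamma(T)\ge\gamma_\pi(T)$ if $\pi$ is supported on $\cX$. For any probability measure $\Q$ equivalent to $\P_0$,
\begin{equation}\label{change}
\gamma_\pi(T)\ge\E_\Q\min\Big(\frac{d\P_0}{d\Q},\frac{d\P_\pi}{d\Q}\Big).
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm, $\op{\cdot}$ for the operator norm, $\preceq$ for the semidefinite order, $\mathbf 1$ for the all-ones vector, and $\Phi$ for the standard normal distribution function. Also $t_+=\max(t,0)$ and $\log_+t=(\log t)_+$.

\subsection{Content}

Section~\ref{sec:nonneg} treats non-negative vectors, for which a fixed intermediate distribution suffices. Section~\ref{sec:general} proves \eqref{main}, starting with the procedure and continuing with the information bound. Section~\ref{sec:disc} gives consequences and lists what remains open.

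\section{Vectors with non-negative entries}\label{sec:nonneg}

The sum test of \cite[Proposition 1]{AC} takes $\ba_i=\mathbf 1/\sqrt n$ for all $i$. The statistic $m^{-1/2}\sum_iy_i$ is $\cN(0,1)$ under the null and $\cN(\sqrt S\theta,1)$ on $\cX(\mu,S)$. Thresholding it at the midpoint gives
\begin{equation}\label{sumtest}
\gamma^*(\cX(\mu,S))\le2\Phi(-\sqrt S\theta/2)\le e^{-S\theta^2/8}.
\end{equation}
The following bounds hold for all $m$, $n$ and $\mu$.

\begin{thm}\label{thm:nonneg}
For every $S\ge1$,
\begin{equation}\label{nn1}
\gamma^*(\cX(\mu,S))\ge\exp\big\{-\max(S,4)\,\theta^2/8-\sqrt S\theta/2\big\}.
\end{equation}
For every $S\ge5$,
\begin{equation}\label{nn2}
\gamma^*(\cX(\mu,S))\ge e^{-6/(\sqrt S-2)^2}\cdot2\Phi(-\sqrt S\theta/2).
\end{equation}
\end{thm}

\begin{proof}
The uniform prior $\pi$ on $\cX(\mu,S)$ has mean $\bar\bx=(S\mu/n)\mathbf 1$ and covariance $\mathbf C\preceq(S\mu^2/n)(\bI-\mathbf{11}^T/n)$. Take $\Q=\P_{\bar\bx/2}$ and put
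\[
c_i=\ip{\ba_i}{\bar\bx}/2,\quad M=\sum_ic_i(y_i-c_i),\quad \tau=\sum_ic_i^2,\quad t_0=S\theta^2/4,\quad\kappa=4/S.
\]
Then $\tau\le t_0$ and $\sum_i\ba_i^T\mathbf C\ba_i\le\kappa(t_0-\tau)$. We have $d\P_0/d\Q=e^{-M-\tau/2}$, and Jensen's inequality gives $d\P_\pi/d\Q\ge e^{M-\tau/2-\kappa(t_0-\tau)/2}$. By \eqref{change},
\begin{equation}\label{nn3}
\gamma(T)\ge e^{-t_0/2}\,\E_\Q\exp\{-|M|+(1-\kappa)(t_0-\tau)/2\}.
\end{equation}
Since $\E_\Q M^2=\E_\Q\tau\le t_0$, another use of Jensen's inequality gives \eqref{nn1}.

Now let $S\ge5$ and $\beta=1-\sqrt\kappa\in(0,1)$. Realize $c_i(y_i-c_i)$, $i=1,\dots,m$, as successive increments of a Brownian motion $B$ over intervals of lengths $c_i^2$, using auxiliary noise when $c_i=0$. Then $M=B_\tau$, and $\tau$ is a stopping time for $B$ together with the auxiliary randomness. For $0\le s\le1$,
\[
F(b,r):=\E e^{-|b+B_r|}\le e^{-s|b|+s^2r/2}.
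\]
Taking $s=1$ and $s=\beta$ shows that
\[
H(b,r):=\frac{e^{-|b|+(1-\kappa)r/2}}{F(b,r)}\ge\max\big\{e^{-\kappa r/2},\,e^{\sqrt\kappa(\beta r-|b|)}\big\}.
\]
Hence $H(B_\tau,t_0-\tau)\ge e^{-\kappa R/2}$, where $R=\sup\{r\in[0,t_0]:|B_{t_0-r}|\ge\beta r\}$. Let $\tilde\E$ denote expectation after reweighting by $e^{-|B_{t_0}|}$, whose mean is $2e^{t_0/2}\Phi(-\sqrt{t_0})$. By \eqref{nn3}, the strong Markov property and Jensen's inequality,
\[
\gamma(T)\ge e^{-t_0/2}\,\E\big[H(B_\tau,t_0-\tau)\,e^{-|B_{t_0}|}\big]\ge2\Phi(-\sqrt{t_0})\,e^{-\kappa\tilde\E R/2}.
\]

Given $B_{t_0}=b$, we can write $B_{t_0-r}=(1-r/t_0)(b+W_u)$, where $u=r/(1-r/t_0)\ge r$ and $W$ is a Brownian motion. So $R\le\sup\{u:|b+W_u|\ge\beta u\}$. For $a\ge0$, the last zero of $a+W_u-\beta u$ has mean $a/\beta+1/\beta^2$: the first zero has mean $a/\beta$, and by time inversion the remainder is distributed as $W_1^2/\beta^2$. Treating the two signs separately, $\tilde\E R\le\tilde\E|B_{t_0}|/\beta+2/\beta^2$. The reweighted density of $|B_{t_0}|$ is $e^{-b}$ times a decreasing function, so $\tilde\E|B_{t_0}|\le1$. Therefore $\kappa\tilde\E R/2\le3\kappa/(2\beta^2)=6/(\sqrt S-2)^2$.
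\end{proof}

For $S\ge4$, the exponent in \eqref{nn1} is matched by \eqref{sumtest}. For $S\le3$ it is matched by Proposition~\ref{prp:ub} below, when $\min(m,n)\ge\theta^4$. With that proviso, we conclude:
\begin{quote}
{\it For non-negative vectors, $\log(1/\gamma^*)\sim\max(S,4)\,\theta^2/8$ as $S\theta^2\to\infty$. As $S\to\infty$, the risk of the sum test is $1+O(1/S)$ times the minimax risk, uniformly in $m$, $n$ and $\mu$.}
\end{quote}

\section{General vectors}\label{sec:general}

In this section $\theta\to\infty$. All asymptotic statements are uniform in $m$, $n$, $S$, $\bx$ and the procedure, and may depend on the fixed constants $\delta$ and $\eps$.

We first describe a procedure for vectors with $\sqrt{m/n}\,\|\bx\|=\theta$, assuming $\min(m,n)\ge\theta^4$. Let $q=\lceil m/\theta^2\rceil$. Shrinking all measurement vectors by a common factor amounts to shrinking $\bx$, so we may assume that $\|\bx\|^2=n/q$. A \emph{unit} is a group of $q$ measurements. The number of available units is $\lfloor m/q\rfloor\in[\theta^2-2,\theta^2]$. Let $h_j=\sum_{i\le j}1/i$. There are two operations.

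\medskip\noindent{\it Exploration.} Measure with fresh random vectors $\ba_i$ whose entries are independent and uniform on $\{\pm n^{-1/2}\}$. Return the sum of the vectors $y_i\ba_i$.

\medskip\noindent{\it Checking a vector $\bv$ with $r$ units left.} Let $J=\lfloor\sqrt r\rfloor$. Measure with $\bv/\|\bv\|$ in batches of $J$ units. Let $\bar Y_j$ be $\sqrt q$ times the average of the observations in the first $j$ batches. Abandon the check at the first $j\le J$ such that
\begin{equation}\label{boundary}
\bar Y_j\le\theta/J+h_J-h_j.
\end{equation}
If there is no such $j$, reject the null and halt.

\medskip
Fix $\delta\in(0,1/2)$. The procedure runs in stages.
\begin{itemize}
\item Stage 0. Explore until $r_0=\lfloor\theta^2/\log\theta\rfloor$ units are left. Call the number of units spent $s_0$ and the result $\bu_0$. Check $\bv_0=\bu_0$.
\item Stage $k\ge1$. Let $r_k'$ be the number of units left. If $r_k'<\theta$, accept the null. Otherwise explore for $s_k=\lfloor\delta r_k'\rfloor$ units, obtaining $\bu_k$. With $r_k=r_k'-s_k$ units left, check $\bv_k=\sum_{l=1}^k\bu_l/r_l$.
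\end{itemize}

\begin{prp}\label{prp:ub}
If $\min(m,n)\ge\theta^4$, the risk of this procedure against $\{\bx:\sqrt{m/n}\,\|\bx\|=\theta\}$ is at most
\[
\exp\big\{-\theta^2/2+(2+2\delta+o(1))\,\theta\log\theta\big\}.
\]
\end{prp}

The boundary \eqref{boundary} is chosen so that a long check is unlikely to be abandoned, whatever the mean of the observations. As a result, a unit spent on an abandoned check contributes about as much to the exponent as a unit of exploration.

\begin{proof}
For large $\theta$ we have $\theta/2\le r_k\le(1-\delta/2)r_{k-1}$, so there are $O(\log\theta)$ stages. Under the null, $\bar Y_J\sim\cN(0,J^{-2})$, and a check rejects with conditional probability at most $\Phi(-\theta)$. The false alarm probability is thus $O(\log\theta)\,e^{-\theta^2/2}$. Now fix an alternative $\bx$.

\medskip\noindent{\it Step 1: one check.} Let $g=\sqrt q\,\ip{\bv}{\bx}/\|\bv\|$ and $c=\theta/J+h_J$. Given $\bv$, the $\bar Y_i$ are jointly normal with mean $g$ and $\operatorname{Cov}(\bar Y_i,\bar Y_l)=1/(J\max(i,l))$. Hence $Z=\sum_{i\le j}(\bar Y_i-\bar Y_j)$ is centered, is independent of $\bar Y_j$, and has variance $(j-h_j)/J$. If the check is abandoned at batch $j$, then $\bar Y_j\le c$ and $Z\ge\sum_{i\le j}(h_j-h_i)=j-h_j$. The probability of this is at most
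\begin{equation}\label{onecheck}
\exp\Big\{-\frac{J(j-h_j)}2-\frac{J(g-c)_+^2}2\Big\}
\le\exp\Big\{-\frac{jJ}2-\lambda g_++\lambda c+\frac{\lambda^2}{2J}+\frac{Jh_J}2\Big\}
\end{equation}
for every $\lambda\ge0$.

\medskip\noindent{\it Step 2: fixing the schedule.} If the procedure accepts, its checks were abandoned at some batches $j_0,\dots,j_K$. There are $e^{O(\log^2\theta)}$ such sequences, so it suffices to bound the probability of one of them. The sequence determines all $s_k$, $r_k$ and $J_k=\lfloor\sqrt{r_k}\rfloor$, and
\begin{equation}\label{spent}
\sum_{k=0}^K(s_k+j_kJ_k)\ge\theta^2-\theta-2.
\end{equation}
Its probability is unchanged if we follow this schedule regardless of the outcomes of the checks, and we do so. The exploration pairs $(\ba_i,y_i)$ are then i.i.d., and the checks are conditionally independent given these pairs.

\medskip\noindent{\it Step 3: the norms of the $\bv_k$.} We claim that, outside an event of probability $O(\log\theta)\,e^{-\theta^2/2}$,
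\begin{equation}\label{norms}
\|\bv_0\|\le(1+\delta)\theta\sqrt q,\qquad\|\bv_k\|\le(1+\delta)\sqrt{q/r_k}\quad(1\le k\le K).
\end{equation}
Write $\bv_k=\bB^T\bD_k(\bB\bx+\bz)$, where the rows of $\bB$ are the exploration vectors and $\bD_k$ is the diagonal matrix of weights. An $m\times n$ matrix of independent signs has norm at most $C(\sqrt m+\sqrt n+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{Ver}. So $\op\bB=O(1+\sqrt{m/n})=O(\sqrt q/\theta)$, except with probability $2e^{-n}$. Each entry $\eta$ of $\bB\bx$ is sub-Gaussian with variance proxy $1/q$, so $\E e^{q\eta^2/4}\le\sqrt2$ and
\[
\P(\|\bB\bx\|>2\theta)\le2^{m/2}e^{-q\theta^2}\le e^{-m/2}.
\]
Given $\bB$, Gaussian concentration yields $\|\bB^T\bD_k\bz\|\le(\tr\bD_k^2)^{1/2}+\theta\op\bB\op{\bD_k}$, except with probability $e^{-\theta^2/2}$. Outside these events,
\[
\|\bv_k\|\le(\tr\bD_k^2)^{1/2}+O(\sqrt q\,\op{\bD_k}).
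\]
We have $\op{\bD_0}=1$ and $\tr\bD_0^2\le q\theta^2$. For $k\ge1$, $\op{\bD_k}=1/r_k$ and
\[
\tr\bD_k^2=q\sum_{l=1}^k\frac{s_l}{r_l^2}\le\frac q{1-\delta}\sum_{l=1}^k\Big(\frac1{r_l}-\frac1{r_l'}\Big)\le\frac q{(1-\delta)r_k}.
\]
Since $(1-\delta)^{-1/2}<1+\delta$, the claim follows.

\medskip\noindent{\it Step 4: the miss probability.} Set $r_{K+1}=0$, so that $\sum_{k=1}^K\bu_k=\sum_{k=1}^K(r_k-r_{k+1})\bv_k$. Let $g_k$ and $c_k$ be the values of $g$ and $c$ in check $k$. On the event \eqref{norms},
\[
G:=\sum_{k=0}^K\ip{\bu_k}{\bx}\le\sum_{k=0}^K\lambda_k(g_k)_+,\qquad
\lambda_0=(1+\delta)\theta,\quad\lambda_k=(1+\delta)\frac{r_k-r_{k+1}}{\sqrt{r_k}}\quad(k\ge1).
\]
By \eqref{onecheck}, the probability that \eqref{norms} holds and the checks are abandoned at $j_0,\dots,j_K$ is at most
\begin{equation}\label{miss}
\exp\Big\{-\frac12\sum_kj_kJ_k+\Lambda\Big\}\,\E e^{-G},\qquad
\Lambda=\sum_{k=0}^K\Big(\lambda_kc_k+\frac{\lambda_k^2}{2J_k}+\frac{J_kh_{J_k}}2\Big).
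\end{equation}
The variable $G$ is a sum of $q\sum_ks_k$ independent copies of $\eta(\eta+z)$, and
\[
\E e^{-\eta(\eta+z)}=\E e^{-\eta^2/2}\le1-\frac1{2q}+\frac3{8q^2}.
\]
As $q\ge\theta^2$, this gives $\E e^{-G}\le\exp(1-\frac12\sum_ks_k)$. By \eqref{spent}, the bound \eqref{miss} is at most $\exp\{-\theta^2/2+\Lambda+O(\theta)\}$.

It remains to bound $\Lambda$. We have $J_k\sim\sqrt{r_k}$ and $h_{J_k}\le1+\log\theta$. The term $k=0$ is at most $(1+\delta)\theta\log\theta+O(\theta\sqrt{\log\theta})$. For $k\ge1$ we have $\lambda_k\le2\sqrt{r_k}$, and $\sum_k\sqrt{r_k}=O(\theta/\sqrt{\log\theta})$. So these terms add up to $O(\theta\sqrt{\log\theta})$ plus
\[
\sum_{k=1}^K\frac{\theta\lambda_k}{J_k}=(1+\delta+o(1))\,\theta\sum_{k=1}^K\frac{r_k-r_{k+1}}{r_k}\le(1+\delta+o(1))\,\theta\Big(1+\log\frac{r_0}{r_K}\Big).
\]
Since $r_0/r_K\le2\theta$, we get $\Lambda\le(2+2\delta+o(1))\,\theta\log\theta$.
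\end{proof}

We turn to lower bounds. Under the uniform prior on $\cX^\pm(\mu,S)$, Jensen's inequality shows that the likelihood ratio is never below $e^{-\theta^2/2}$. Hence $\gamma^*(\cX^\pm(\mu,S))\ge e^{-\theta^2/2}$, and the leading term in Proposition~\ref{prp:ub} is optimal for every $S$. Our main theorem shows that the second term is needed as well.

\begin{thm}\label{thm:main}
Let $\theta\to\infty$ with $\theta^4\le S\le n/3$. Then, whatever $m$,
\[
\gamma^*(\cX^\pm(\mu,S))\ge\exp\big\{-\theta^2/2+(2-o(1))\,\theta\log\theta\big\}.
\]
If also $m\ge\theta^4$, then $\log\gamma^*(\cX^\pm(\mu,S))=-\theta^2/2+(2+o(1))\,\theta\log\theta$.
\end{thm}

We will apply \eqref{change} to a measure $\Q$ under which the signal changes during the experiment. At first it grows along the noise that has already been observed. If the design concentrates on a few directions, the signal stops growing and then shrinks slowly as it is measured. The following lemma bounds the likelihood ratio in both situations. The quantity $\Delta$ in it measures how concentrated the design is.

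\begin{lem}\label{lem:LR}
Let $0<p\le1/3$. Let $\bx$ have independent entries, equal to $\pm p^{-1/2}$ with probability $p/2$ each and to 0 otherwise. Let $\bu\in\R^n$, $\bA\succeq0$ and $\eps\in(0,1)$, and let $\bv$ satisfy $\max_j|v_j|\le\eps\sqrt p$. Let $\Pi$ be a projection that sets $f$ of the coordinates to zero, and put $\Delta=\tr\bA-\log\det(\bI+\Pi\bA\Pi)$. Then
\[
\log\E e^{\ip\bu\bx-\bx^T\bA\bx/2}\ge\ip\bu\bv-\frac{\bv^T\bA\bv}2-\frac{\tr\bA}2+\frac{(1-\eps)^2\Delta}2-\frac{\|\bv\|^2}\eps-2pf.
\]
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{cf}
\E e^{{\rm i}tx_j}\ge e^{-t^2/2}\qquad(t\in\R),
\end{equation}
that is, $1-p+p\cos s\ge e^{-ps^2/2}$. By convexity in $p$ it suffices to take $p=1/3$. The function $\log((2+\cos s)/3)+s^2/6$ is even and vanishes at 0. Its second derivative is $(1-\cos s)^2/(3(2+\cos s)^2)\ge0$. So it is non-negative, which proves \eqref{cf}.

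Mark each coordinate independently with probability $\eps$. Write $\bx=\bx'+\bx''$ for the marked and unmarked parts. Let $\bD$ be the projection on the unmarked coordinates, and let $\bA'=\Pi\bA\Pi$. Conditionally on the marks and on $\bx'$, and with an independent $\bg\sim\cN(0,\bA')$,
\begin{align*}
\E e^{\ip{\bu-\bA\bx'}{\bx''}-\bx''^T\bA\bx''/2}
&\ge\E e^{-\bx''^T\bA\bx''/2}\ge(1-p)^f\,\E e^{-\bx''^T\bA'\bx''/2}\\
&=(1-p)^f\,\E e^{{\rm i}\ip{\bg}{\bx''}}\ge e^{-2pf}\det(\bI+\bA'^{1/2}\bD\bA'^{1/2})^{-1/2}.
\end{align*}
The first inequality holds because $\bx''$ is symmetric. The second restricts to the event $\bx''=\Pi\bx''$. The last uses \eqref{cf}.

Now change the law of the signs of $\bx'$, giving the sign of a non-zero $x_j'$ the mean $v_j/(\eps\sqrt p)$. Under the new law $\nu$ of the marks and $\bx'$, the $x_j'$ are independent with mean $v_j$ and second moment $\eps$. The Kullback--Leibler divergence of $\nu$ from the original law is at most $\eps p\sum_jv_j^2/(\eps^2p)=\|\bv\|^2/\eps$. We apply the inequality $\log\E e^X\ge\E_\nu X-\mathrm{KL}$, and the concavity of $\log\det$ with $\E_\nu\bD=(1-\eps)\bI$. The left-hand side in the lemma is then at least
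\[
\ip\bu\bv-\tfrac12\bv^T\bA\bv-\tfrac\eps2\tr\bA-\tfrac12\log\det(\bI+(1-\eps)\bA')-\|\bv\|^2/\eps-2pf.
\]
For $c=1-\eps$ and $\lambda\ge0$,
\[
c\lambda-\log(1+c\lambda)=\int_0^\lambda\frac{c^2t}{1+ct}\,dt\ge c^2(\lambda-\log(1+\lambda)).
\]
Summing over the eigenvalues of $\bA'$ and using $\tr\bA\ge\tr\bA'$ gives $c\tr\bA-\log\det(\bI+c\bA')\ge c^2\Delta$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second assertion follows from the first and Proposition~\ref{prp:ub}, since $\delta$ is arbitrary. To prove the first, fix a procedure $T$ and $\eps\in(0,1/5)$, and put $V=\theta^2$.

\medskip\noindent{\it Step 1: independent entries and continuous time.}
Let $\pi_k$ be uniform on $\cX^\pm(\mu,k)$. For $k\le S$, a draw from $\pi_S$ is a draw from $\pi_k$ plus a vector which is conditionally centered with covariance $\preceq\mu^2\frac{S-k}{n-k}\bI$. By Jensen's inequality and $2(n-k)\ge n$,
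\[
\frac{d\P_{\pi_S}}{d\P_0}\ge e^{-V(S-k)/S}\,\frac{d\P_{\pi_k}}{d\P_0}.
\]
Let $p=(1-1/\theta)S/n\le1/3$. Let $\pi$ be the mixture of the $\pi_k$ with $k\sim\mathrm{Bin}(n,p)$, under which the entries of $\bx$ are independent. Since $S\ge\theta^4$, Bernstein's inequality gives $\P(k>S)\le e^{-S/(2\theta^2)}\le e^{-V/2}$. Also
\[
\E e^{V(S-k)/S}\le\exp\{V+np(e^{-V/S}-1)\}\le e^{\theta+1}.
\]
Therefore
\begin{equation}\label{reduce}
\gamma_\pi(T)\le e^{\theta+1}\gamma(T)+e^{-V/2},
\end{equation}
and it suffices to bound $\gamma_\pi(T)$ from below.

Divide $\bx$ by $\mu\sqrt p$, so that $\pi$ becomes the law in Lemma~\ref{lem:LR}. Then $y_i$ is the normalized increment of a process
\[
dY_t=\ip{\ba_t}{\bx}\,dt+dB_t
\]
over an interval of length $\mu^2p\|\ba_i\|^2$, on which $\ba_t=\ba_i/\|\ba_i\|$. Here $B$ is a Brownian motion, and a measurement with $\ba_i=0$ counts as external randomness. The total length is at most $V$. We append one interval to make it exactly $V$, and we reveal the whole path $Y$. This can only lower the optimal Bayes risk. With $\bA_t=\int_0^t\ba_s\ba_s^T\,ds$ and $\bu=\int_0^V\ba_t\,dY_t$, the likelihood ratio is
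\begin{equation}\label{L}
L=\frac{d\P_\pi}{d\P_0}=\E_\pi e^{\ip\bu\bx-\bx^T\bA_V\bx/2}.
\end{equation}

\medskip\noindent{\it Step 2: the measure $\Q$.}
Put $\Delta_*=\theta^{1+\eps}$ and $t_*=V-\theta^{1+2\eps}$. For $t\le t_*$ define
\[
w_t=(1-4\eps)\Big(\frac\theta{V-t}+\frac{\log\theta}\theta\Big),\qquad\rho(t)=\frac\theta{\sqrt{V-t}}+\log\theta.
\]
For large $\theta$, using Minkowski's inequality for the second bound,
\begin{equation}\label{w}
w_t\le\bar w:=2\theta^{-2\eps},\qquad\int_0^tw_s^2\,ds\le(1-4\eps)^2\rho(t)^2,\qquad\rho(t_*)^2=O(\theta^{1-2\eps}).
\end{equation}
Define a process $\bxi_t\in\R^n$ by $\bxi_0=0$ and
\begin{equation}\label{sde}
d\bxi_t=w_t\bb_t\,\big(dY_t-\ip{\ba_t}{\bxi_t}\,dt\big),\qquad\bb_t=\Sigma_t\ba_t,\qquad\Sigma_t=\Pi_t(\bI+\Pi_t\bA_t\Pi_t)^{-1}\Pi_t,
\end{equation}
where $\Pi_t$ projects on the coordinates $j$ with $|\xi_{t,j}|<\eps\sqrt p$. A coordinate that reaches $\pm\eps\sqrt p$ stays there, and we call it frozen. Between the finitely many times at which $\ba_t$ or $\Pi_t$ changes, \eqref{sde} is a linear equation with bounded coefficients. So $\bxi$ is well defined, continuous and adapted to the data. We run \eqref{sde} until
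\[
\tau=\min\big(t_*,\inf\{t:\Delta_t\ge\Delta_*\}\big),\qquad\text{where}\quad\Delta_t=t-\log\det(\bI+\Pi_t\bA_t\Pi_t).
\]
Let $\be=\bxi_\tau/\|\bxi_\tau\|$, or a fixed unit vector if $\bxi_\tau=0$, and let $\sigma_t=\be^T\bA_t\be$. For $t>\tau$ we keep $\Pi_t=\Pi_\tau$ and set
\[
\bxi_t=g(\sigma_t)\,\be,\qquad g(s)=\Big(\|\bxi_\tau\|-(1-2\eps)\log_+\frac s{2\Delta_*}\Big)_+.
\]
The process $\bxi$ is bounded, so by Girsanov's theorem
\[
\ell_0:=\log\frac{d\Q}{d\P_0}=\int_0^V\ip{\ba_t}{\bxi_t}\,dY_t-\frac12\int_0^V\ip{\ba_t}{\bxi_t}^2\,dt
\]
defines a probability measure $\Q$. Under $\Q$, $W_t=Y_t-\int_0^t\ip{\ba_s}{\bxi_s}\,ds$ is a Brownian motion. Let $\bN_t=\int_0^t\ba_s\,dW_s$ and $\ell_1=\log(d\Q/d\P_\pi)=\ell_0-\log L$. From now on, expectations and the symbols $O_P$, $o_P$ refer to $\Q$, and ``w.h.p.'' means with $\Q$-probability tending to 1. We will show that w.h.p.
\begin{equation}\label{goal}
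\max(\ell_0,\ell_1)\le V/2-(2-10\eps)\,\theta\log\theta.
\end{equation}
Together with \eqref{change} and \eqref{reduce}, this proves the theorem, since $\eps$ is arbitrary.

\medskip\noindent{\it Step 3: estimates up to time $\tau$.}
We have $0\preceq\Sigma_t\preceq\bI$. Between freezing times, $\dot\Sigma_t=-\bb_t\bb_t^T$ and $\dot\Delta_t=1-\ip{\ba_t}{\bb_t}\ge0$. At a freezing time $\Delta_t$ can only increase and $\Sigma_t$ can only decrease, because
\[
\det(\bI+\Pi\bA\Pi)=\det(\bI+\bA^{1/2}\Pi\bA^{1/2}),\qquad
\bc^T\Sigma\bc=\max_{\bv=\Pi\bv}\{2\ip\bc\bv-\bv^T(\bI+\bA)\bv\}.
\]
Splitting $\bA=\bA^{1/2}\Pi\bA^{1/2}+\bA^{1/2}(\bI-\Pi)\bA^{1/2}$ gives $\op\bA\le\op{\Pi\bA\Pi}+\tr\bA-\tr(\Pi\bA\Pi)$. Each eigenvalue $\lambda$ of $\Pi_t\bA_t\Pi_t$ is at most $V$ and satisfies $\lambda\ge\log(1+\lambda)$. It follows that
\begin{equation}\label{det}
\int_0^\tau(1-\ip{\ba_t}{\bb_t})\,dt\le\Delta_*,\qquad\op{\bA_t}\le\Delta_t+\log(1+V)\quad(0\le t\le V).
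\end{equation}
Since $\bA_t$ is continuous, $\op{\bA_\tau}\le2\Delta_*$.

Consider $Z_t=\int_0^t\ip{\ba_s}{\bxi_t-\bxi_s}^2\,ds$. By It\^o's formula, its drift for $t<\tau$ is $w_t^2\,\bb_t^T\bA_t\bb_t$. As $\Sigma\bA\Sigma=\Sigma-\Sigma^2\preceq\bI-\Sigma$, we have $\bb_t^T\bA_t\bb_t\le1-\ip{\ba_t}{\bb_t}$. By \eqref{det},
\begin{equation}\label{Z}
\E Z_\tau\le\bar w^2\Delta_*=o(\theta).
\end{equation}

Next, let $\bX_t=\int_0^t\bc_s\,dW_s$ with $\bc$ bounded and adapted. The non-negative process $\bX_t^T\Sigma_t\bX_t$ starts at 0, has no upward jumps, and has drift $\bc_t^T\Sigma_t\bc_t-\ip{\bX_t}{\bb_t}^2$. Hence
\begin{equation}\label{lyap}
\E\int_0^{t\wedge\tau}\ip{\bX_s}{\bb_s}^2\,ds\le\E\int_0^{t\wedge\tau}\|\bc_s\|^2\,ds.
\end{equation}
By It\^o's formula and \eqref{w}, $\|\bxi_\tau\|^2\le(1-4\eps)^2\rho(\tau)^2+M_\tau$, where $M_t=2\int_0^{t\wedge\tau}w_s\ip{\bxi_s}{\bb_s}\,dW_s$. Applying \eqref{lyap} to $\bxi$ gives $\E M_t^2\le4\bar w^2\rho(t)^2$. Doob's inequality on each interval $\{t\le t_*:2^{k-1}\le\rho(t)^2\le2^k\}$ then yields
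\[
\E\sup_{t\le t_*}\frac{M_t^2}{\rho(t)^4}\le\sum_{k\ge1}4^{1-k}\cdot16\bar w^22^k=64\bar w^2\to0.
\]
So w.h.p.
\begin{equation}\label{xi}
\|\bxi_\tau\|\le(1-3\eps)\rho(\tau),\qquad\text{and in particular}\quad\|\bxi_\tau\|^2=O(\theta^{1-2\eps}).
\end{equation}

\medskip\noindent{\it Step 4: the bound on $\ell_0$.}
By \eqref{Z} and \eqref{xi},
\[
\int_0^\tau\ip{\ba_t}{\bxi_t}^2\,dt\le2Z_\tau+4\Delta_*\|\bxi_\tau\|^2=o_P(V).
\]
Since $g$ is non-increasing and $d\sigma_t=\ip{\ba_t}\be^2\,dt\le dt$,
\[
\int_\tau^V\ip{\ba_t}{\bxi_t}^2\,dt=\int_{\sigma_\tau}^{\sigma_V}g(s)^2\,ds\le\int_0^{V-\tau}g(s)^2\,ds.
\]
On the event \eqref{xi},
\[
g(s)\le\frac{(1-3\eps)\theta}{\sqrt{V-\tau}}+(\log\theta)\,1\{s\le2\theta^\chi\},\qquad\chi=1+\eps+\frac{1-3\eps}{1-2\eps}<2.
\]
The last integral is therefore at most $(1-3\eps+o(1))^2V$. Thus $\int_0^V\ip{\ba_t}{\bxi_t}^2\,dt\le(1-3\eps)V$ w.h.p. This is a bound on a quadratic variation, and it implies
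\begin{equation}\label{mart}
\sup_{t\le V}\Big|\int_0^t\ip{\ba_s}{\bxi_s}\,dW_s\Big|=O_P(\theta).
\end{equation}
Hence $\ell_0=\int_0^V\ip{\ba_t}{\bxi_t}\,dW_t+\frac12\int_0^V\ip{\ba_t}{\bxi_t}^2\,dt\le(1-\eps)V/2$ w.h.p., which is enough for \eqref{goal}.

\medskip\noindent{\it Step 5: the bound on $\ell_1$.}
Let $\bar g$ be the average of $g$ over $[0,\sigma_V]$, with $\bar g=g(0)$ if $\sigma_V=0$. Put $\bv=\bar g\,\be$, which is $\bxi_\tau$ times a number in $[0,1]$. Apply Lemma~\ref{lem:LR} to \eqref{L}, path by path, with this $\bv$ and with $\Pi=\Pi_\tau$. The number $f$ of frozen coordinates satisfies $f\eps^2p\le\|\bxi_\tau\|^2$, so the last two terms in the lemma are $o_P(\theta)$. Using $\bu=\bN_V+\int_0^V\ba_t\ip{\ba_t}{\bxi_t}\,dt$ and \eqref{mart}, we obtain
\begin{equation}\label{l1}
\ell_1\le\frac V2-\frac{(1-\eps)^2\Delta_V}2+\frac12\int_0^V\ip{\ba_t}{\bxi_t-\bv}^2\,dt-\ip{\bN_V}\bv+O_P(\theta).
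\end{equation}
By the product rule,
\[
\ip{\bN_\tau}{\bxi_\tau}=\int_0^\tau w_t\ip{\ba_t}{\bb_t}\,dt+\int_0^\tau w_t\ip{\bN_t}{\bb_t}\,dW_t+\int_0^\tau\ip{\ba_t}{\bxi_t}\,dW_t.
\]
By \eqref{det}, the first integral is within $\bar w\Delta_*=o(\theta)$ of $\int_0^\tau w_t\,dt$. The second is $O_P(\theta)$ by \eqref{lyap} applied to $\bN$, and the third is $O_P(\theta)$ by \eqref{mart}. So
\begin{equation}\label{gain}
\ip{\bN_V}{\bxi_\tau}=\int_0^\tau w_t\,dt+\ip{\bN_V-\bN_\tau}{\bxi_\tau}+O_P(\theta).
\end{equation}
Given the data up to time $\tau$, the middle term has second moment at most $(V-\tau)\|\bxi_\tau\|^2$. By \eqref{xi}, it is $O_P(\theta\log\theta)$ in general and $O_P(\theta)$ on the event $\{\tau=t_*\}$. We distinguish two cases.

Suppose first that $\Delta_V<\Delta_*$. Then $\tau=t_*$, and $\sigma_V\le2\Delta_*$ by \eqref{det}. So $\bxi_t=\bxi_\tau=\bv$ for all $t\ge\tau$, and the integral in \eqref{l1} equals $Z_\tau$. By \eqref{Z}, \eqref{gain} and $\Delta_V\ge0$,
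\[
\ell_1\le\frac V2-\int_0^{t_*}w_t\,dt+O_P(\theta)=\frac V2-(1-4\eps)(2-2\eps)\,\theta\log\theta+O_P(\theta).
\]
This suffices, because $(1-4\eps)(2-2\eps)>2-10\eps$.

Suppose now that $\Delta_V\ge\Delta_*$. The function $g(s)$ is $(1-2\eps)$-Lipschitz in $\log s$, and the logarithm of a uniform variable on $[0,\sigma_V]$ has variance 1. Therefore
\[
\int_0^V\ip{\ba_t}{g(\sigma_t)\be-\bv}^2\,dt=\int_0^{\sigma_V}(g(s)-\bar g)^2\,ds\le(1-2\eps)^2\sigma_V.
\]
The vector $g(\sigma_t)\be$ equals $\bxi_\tau$ for $t\le\tau$ and $\bxi_t$ for $t>\tau$. By Minkowski's inequality, \eqref{det} and \eqref{Z}, the integral in \eqref{l1} is at most
\[
\big((1-2\eps)\sqrt{\sigma_V}+\sqrt{Z_\tau}\big)^2\le\big((1-2\eps)^2+o_P(1)\big)\Delta_V.
\]
By \eqref{gain}, $\ip{\bN_V}\bv=O_P(\theta\log\theta)=o_P(\Delta_*)$. Since $(1-\eps)^2-(1-2\eps)^2>\eps$, \eqref{l1} gives $\ell_1\le V/2-\eps\theta^{1+\eps}/2$ w.h.p. This completes the proof of \eqref{goal}.
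\end{proof}

Solving \eqref{main} for $\theta$, we conclude the following when $\theta^4\le\min(m,S)$ and $S\le n/3$:
\begin{quote}
{\it As $\alpha\to0$, the signal strength at which a vector with unknown signs can be detected with risk $\alpha$ is
\[
\sqrt{m/n}\,\|\bx\|=\sqrt{2\log(1/\alpha)}+(1+o(1))\log\log(1/\alpha).
\]}
\end{quote}

\section{Discussion}\label{sec:disc}

In both proofs, the constant 2 in \eqref{main} arises as $1+1$. With $r$ units left, a direction can be confirmed only if the signal along it is about $\theta/\sqrt r$ or more. Summed over the scales $\theta\le r\le\theta^2$, this costs $\theta\log\theta$. In addition, a direction may look promising at first and fade as it is measured. Guarding against this raises the initial threshold in \eqref{boundary} by about $\log\theta$, which costs another $\theta\log\theta$. The two effects correspond to the two terms of $w_t$.

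The procedure uses only $\|\bx\|$. Taking $S=\lfloor n/3\rfloor$ in Theorem~\ref{thm:main} shows that \eqref{main} also holds for the whole sphere $\{\sqrt{m/n}\,\|\bx\|=\theta\}$ when $\min(m,n/4)\ge\theta^4$. In the range of that theorem, knowing the sparsity therefore changes neither term of the expansion.

\subsection{A constraint on total energy}

Section 4.1 of~\cite{AC} replaces the constraints on the number and norms of the measurements by $\sum_i\|\ba_i\|^2\le m$. Our lower bounds use only this inequality. They hold unchanged for any finite number of measurements satisfying it.

\subsection{A comparison with non-adaptive designs}

Suppose the design matrix $\bB$, possibly random, is chosen in advance. Given $\bB$, the two error probabilities at $0$ and $\bx$ add up to at least $2\Phi(-\|\bB\bx\|/2)$, which is a convex decreasing function of $\|\bB\bx\|^2$. Under the uniform priors, $\E_\pi\|\bB\bx\|^2$ is at most $\theta^2$ on $\cX^\pm(\mu,S)$ and at most $S\theta^2$ on $\cX(\mu,S)$. The risk is thus at least $2\Phi(-\theta/2)$ and $2\Phi(-\sqrt S\theta/2)$ respectively.

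So when $\min(m,n)\ge\theta^4$ and the signs are unknown, adaptivity multiplies the error exponent by at least 4. For non-negative vectors it multiplies the exponent by exactly $\max(1,4/S)$, which is an improvement only for $S\le3$.

\subsection{Possible improvements}

We have not determined the second-order term for $\cX^\pm(\mu,S)$ when $S<\theta^4$ or $S>n/3$. There our bounds only place it between 0 and $(2+o(1))\,\theta\log\theta$. The power 4 in our conditions was not optimized. The procedure requires $\|\bx\|$ to be known, and we do not know whether the constant 2 can be attained without this knowledge.

\end{document}
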